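# Label Ranking under Ambiguous Supervision: Optimal Transfer for Large Label Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well performance can be transferred from a task defined on ambiguous candidate sets to the task of ranking the correct candidates first. Bordes, Usunier and Weston (2010) proved a linear transfer of regret under two assumptions, coherence and conditional independence. With $L$ labels, at most $k$ candidates and a training loss in $[0,1]$, their constant is of order $kL$. We remove the independence assumption and lower the constant to $O(k^2)$, whatever the number of labels, by learning the distribution of negative labels jointly with the ranking. We also weaken coherence along a one-parameter scale. At every point of this scale we determine the best constant achievable by any bounded training loss, up to an additive $O(k^2)$. Losses that depend on the ranking alone, or that are additive over the candidates, must pay a factor that grows with $L$, and we determine it too.

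## 1. Introduction

Automatically aligned corpora are cheap, but their supervision is ambiguous. A sentence comes with a few database records, or a picture with a few names, and nothing indicates which of them are correct. Such corpora have two very different scales: a candidate set contains at most $k$ labels, perhaps a few dozen, while the total number $L$ of labels can reach millions.

Bordes et al. (2010) proposed to train on a proxy task, in which candidates must be ranked above uniformly sampled negative labels. Their main theorem bounds the regret on the target task by a multiple of the regret on the proxy, provided the supervision is *coherent* with some parameter $\alpha>0$. For ranking inside the candidate set, it also needs a conditional independence assumption, and its multiplier is $k(L-1)/\alpha$. The target loss never exceeds $k^2/4$, so the guarantee is empty until the proxy regret is of order $\alpha k/L$.

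In this paper, we show that the dependence on $L$ can be removed. We work under a family of assumptions indexed by $\theta\in[0,1]$. The original hypotheses imply the case $\theta=1$, and smaller values of $\theta$ are weaker. Writing $\Lambda=(1-(k/L)^\theta)/\theta$, with $\Lambda=\ln(L/k)$ at $\theta=0$, we prove that the best multiplier $K^*$ over all proxy losses with values in $[0,1]$ satisfies

$$\binom k2\Lambda\;\le\;\alpha K^*\;\le\;\binom k2\Lambda+6k^2 .$$

The upper bound comes from an explicit proxy that learns which labels appear together. Table 1 shows what simpler proxies must lose.

*Table 1. Transfer constants, multiplied by $\alpha$, for fixed $\theta$ and $L/k\to\infty$. The bound of Bordes et al. is the top-left entry.*

| Proxy | $\theta=1$ | $0<\theta<1$ | $\theta=0$ |
|---|---|---|---|
| Uniform negatives | $k(L-1)$ | $k(L-1)$ | $k(L-1)$ |
| Best additive or ranking-only | $\Theta(k^2\ln\frac Lk)$ | $\Theta(k^2(\frac Lk)^{1-\theta})$ | $\Theta(kL)$ |
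| Best overall | $\Theta(k^2)$ | $\Theta(k^2)$ | $\sim\binom k2\ln\frac Lk$ |

Section 2 gives two motivating cases and Section 3 sets up the ranking problem. We prove the transfer bounds in Section 4 and their optimality in Section 5.

## 2. Candidate Sets in Large Label Spaces

### 2.1. Weather Reports

In the corpus of Liang et al. (2009), each line of a forecast must be matched to its records among $k=36$ candidates. Bordes et al. report $L\approx10^6$ records in total. The same line can refer to different records on different occasions, so the relevant task is to order the candidates among themselves.

### 2.2. One Target and One Distractor

Our second case is an elementary model of noisy, ambiguous annotation. Let $L\ge4$. Given the input, a single target is drawn from a distribution $\rho$ whose entries are distinct and at least $1/(2L)$. The candidate set contains the target and one other label, drawn uniformly. We will see that even this model falls outside the candidate-set theorem of Bordes et al.

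## 3. Ranking from Candidate Sets

### 3.1. Setting

The label set is $\mathcal Y=\{1,\dots,L\}$. An example is a triple $(X,Z,Y)$ made of an input, a target set and a candidate set, and only $(X,Y)$ is observed. We identify sets with their indicator vectors and assume $|Y|\le k$, where $2\le k<L$. The target set may be random, empty, or not contained in $Y$. For a fixed input $x$, omitted from the notation, let

$$a_i=\mathbb P(Y_i=1\mid x),\qquad p_{ij}=\mathbb P(Y_i=Y_j=1\mid x),$$

and, when $p_{ij}>0$,

$$d_{ij}=\mathbb E[Z_i-Z_j\mid Y_i=Y_j=1,\,x].$$

We have $p_{ij}\le\min(a_i,a_j)$, $\sum_ia_i\le k$ and $\sum_{j\ne i}p_{ij}\le(k-1)a_i$.

A measurable label scoring function (LSF) $h$ induces a ranking $\pi$ at each input. Here $\pi(i)\in\{1,\dots,L\}$ is the position of label $i$, and $j\succ i$ means $\pi(j)<\pi(i)$. Ties are broken at random. We prove our inequalities for every strict ranking, so they also hold on average over the tie-breaking.

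### 3.2. Target Tasks and the Known Bound

The Candidate Set Ranking and Full Ranking losses count misordered pairs:

$$\ell^{\rm CSet}=\sum_{j\succ i}y_iy_jz_i(1-z_j),\qquad \ell^{\rm Full}=\sum_{j\succ i}z_i(1-z_j).$$

The proxy of Bordes et al., averaged over its negatives and rescaled to $[0,1]$, is

$$\ell^{\rm Amb}=\frac1{k(L-1)}\sum_{i\in y}(\pi(i)-1).$$

For each loss, $\mathcal E$ denotes the regret, that is, the risk minus its infimum over measurable predictors. We write $\mathcal E_x$ for the regret conditional on $X=x$. All proxies are scaled to $[0,1]$, since otherwise any transfer constant could be reduced by rescaling.

In these units, Theorem 3 of Bordes et al. reads as follows. Let $c_i=\mathbb P(Z_i=1\mid Y_i=1,x)$. Suppose that $Z_i$ is independent of $Y_j$ given $Y_i=1$ and $X$, and that $\alpha[c_i-c_j]_+\le[a_i-a_j]_+$ for all $x,i,j$. Then

$$\alpha\,\mathcal E^{\rm CSet}(h)\le k(L-1)\,\mathcal E^{\rm Amb}(h).\tag{1}$$

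The same bound holds for $\mathcal E^{\rm Full}$, without independence, when $c_i$ is replaced by $\mathbb P(Z_i=1\mid x)$. (With $s$ negatives, their proof prints the constant $\beta=L\alpha/(2s)$. Their Equations 13–15 give $\beta=s\alpha/(2L)$, which is (1).)

### 3.3. Regret Formulas

Fix $x$ and $\pi$. Let $\pi^*$ sort the labels by non-increasing $a_i$, and put

$$\mathrm{Inv}=\{(i,j):a_i>a_j,\ j\succ i\},\qquad \omega_l=\min(1,k/l).$$

For $t\in(0,1)$, let $A_t=\{i:a_i>t\}$. For $i\in A_t$, let $u$ be the position of $i$ when $\pi$ is restricted to $A_t$, let $J=\{j\notin A_t:j\succ i\}$, and let $N=|J|$. These three quantities depend on $(t,i)$, and $\pi(i)=u+N$. Exchanging sum and integral gives, for $g$ non-negative on the range of integration,

$$\sum_{\rm Inv}\int_{a_j}^{a_i}g(t,a_j)\,dt=\int_0^1\sum_{i\in A_t}\sum_{j\in J}g(t,a_j)\,dt.\tag{2}$$

**Lemma 1**

*(a) Let $R(\pi)=\sum_{j\succ i}m_{ij}$, where $m_{ij}\ge m_{ji}$ whenever $a_i\ge a_j$. Then $R(\pi)-R(\pi^*)=\sum_{\rm Inv}(m_{ij}-m_{ji})\ge0$.*

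*(b) For any non-decreasing $\Phi$,*

$$\Delta_\Phi:=\sum_ia_i\big(\Phi(\pi(i))-\Phi(\pi^*(i))\big)=\int_0^1\sum_{i\in A_t}\big(\Phi(u+N)-\Phi(u)\big)\,dt\ge0.$$

*(c) For $i\in A_t$, we have $t\le\omega_u$. The $l$-th largest of the values $(a_j)_{j\in J}$ is at most $\omega_{u+l}$, and their mean is at most $\omega_{u+N}$.*

**Proof** For (a), a pair with $a_i=a_j$ costs the same in both orders. Among the other pairs, $\pi$ and $\pi^*$ differ exactly on Inv.

For (b), write $\sum_ia_i\Phi(\pi(i))=\int_0^1\sum_{i\in A_t}\Phi(\pi(i))\,dt$. Under $\pi^*$, the set $A_t$ occupies the positions $1,\dots,|A_t|$. These are also the values taken by $u$ as $i$ ranges over $A_t$.

For (c), any $m$ of the $a_j$ have mean at most $\omega_m$. The set $A_t$ contains at least $u$ labels with values above $t$, so $t\le\omega_u$. Now join $u$ of these values to the $l$ largest values from $J$. This can only raise the mean of the latter, which is therefore at most $\omega_{u+l}$. Both remaining claims follow. □

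## 4. Transfer with Learned Negatives

Fix $\theta\in[0,1]$ and let

$$f(t)=\frac{t^\theta-1}{\theta},\qquad\text{with } f(t)=\ln t\text{ if }\theta=0.$$

This function is increasing and concave, with $f'(t)=t^{\theta-1}$ and $f(1)=0$. Set $\lambda=k/L$, so that $\Lambda=-f(\lambda)\le\min(1/\theta,\ln(L/k))$.

### 4.1. Two Risks for Training

Our first proxy changes only the weights of the positions. With $\Phi(m)=\sum_{l=2}^m\omega_l^\theta$, define

$$\ell^{\rm Pos}(\pi,y)=\frac1W\sum_{i\in y}\Phi(\pi(i)),\qquad W=k\,\Phi(L).$$

At $\theta=0$ it equals $\ell^{\rm Amb}$. At $\theta=1$ the weights are harmonic, and $W\le k^2(1+\ln(L/k))$.

Our second proxy also learns where to draw the negatives. A *sampler* assigns to each input numbers $r_{ij}\in[\lambda,1]$, for $i\ne j$, with $\sum_{j\neq i}r_{ij}\le2k$ for every $i$. One can read $r_{ij}$ as the probability of using $j$ as a negative for the candidate $i$. Define

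$$\ell^{\rm Joint}(\pi,r,y)=\frac1B\sum_{i\in y}\Bigg[\Psi(\pi(i))+\sum_{j:\,j\succ i}\bigg(\frac{r_{ij}^{1+\theta}}{1+\theta}-y_jf(r_{ij})\bigg)\Bigg],$$

where

$$\Psi(m)=4k\bigg(1-\Big(\frac k{k+m}\Big)^\theta\bigg),\qquad B=\binom k2\Lambda+6k^2 .$$

The loss is easiest to read at $\theta=0$, where $\Psi$ vanishes. The sum of the $r_{ij}$ is then the expected number of sampled negatives that outrank $i$. The terms $-y_j\ln r_{ij}$ penalize the sampler for overlooking labels that appear with $i$. Freezing $r\equiv\lambda$ gives back $\ell^{\rm Amb}$, up to scale and a term independent of $\pi$.

**Proposition 2** *Both losses take values in $[0,1]$. Their conditional risks are minimized by $\pi^*$ and by $(\pi^*,r^*)$ respectively, where $r^*_{ij}=\max(\lambda,p_{ij}/a_i)$ and $0/0=0$. Moreover, $W\mathcal E_x^{\rm Pos}(\pi)=\Delta_\Phi$, and for every sampler $r$,*

$$B\,\mathcal E_x^{\rm Joint}(\pi,r)\ \ge\ \Delta_\Psi+\frac1{1+\theta}\sum_{\rm Inv}\int_{a_j}^{a_i}\Big(\frac{p_{ij}}t\Big)^{1+\theta}dt.\tag{3}$$

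**Proof** The claims on $\ell^{\rm Pos}$ follow from its definition and Lemma 1(b).

All terms of $B\ell^{\rm Joint}$ are non-negative. The terms $\Psi$ total at most $4k^2$, and the powers of $r_{ij}$ total at most $2k^2$. Each unordered pair of candidates contributes one term $-f(r_{ij})\le\Lambda$. Hence $\ell^{\rm Joint}\le1$.

The conditional risk, multiplied by $B$, is

$$\sum_ia_i\Psi(\pi(i))+\sum_{j\succ i}\bigg(a_i\frac{r_{ij}^{1+\theta}}{1+\theta}-p_{ij}f(r_{ij})\bigg).$$

For $0\le p\le t\le1$, let

$$M(t,p)=\min_{q\in[\lambda,1]}\bigg(t\,\frac{q^{1+\theta}}{1+\theta}-pf(q)\bigg).$$

The derivative in $q$ is $q^{\theta-1}(tq-p)$, so the minimum is attained at $q=\max(\lambda,p/t)$. Since $\sum_{j\ne i}r^*_{ij}\le L\lambda+k-1\le2k$, the array $r^*$ is a sampler. It is therefore optimal for every $\pi$, and it reduces the second sum to $\sum_{j\succ i}M(a_i,p_{ij})$.

The function $M(\cdot,p)$ is a minimum of affine functions with bounded slopes. It is thus concave and Lipschitz, and almost everywhere its derivative is the slope of the minimizing function. As $p_{ij}=p_{ji}\le\min(a_i,a_j)$, we get for $a_i\ge a_j$

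$$M(a_i,p_{ij})-M(a_j,p_{ji})=\frac1{1+\theta}\int_{a_j}^{a_i}\max\Big(\lambda,\frac{p_{ij}}t\Big)^{1+\theta}dt\ \ge0.$$

By Lemma 1(a) and (b), $\pi^*$ minimizes both sums, and (3) follows. □

These minimizers can be chosen measurably in $x$, so each regret is the expectation of its conditional version.

### 4.2. Weak Coherence and Task-Transfer

**Definition 1 (Weak coherence)** *The supervision is $(\theta,\alpha)$-coherent if, for almost every $x$ and all $i\ne j$ with $p_{ij}>0$,*

$$\alpha\,[d_{ij}]_+\le[f(a_i)-f(a_j)]_+ .$$

Under conditional independence, $d_{ij}=c_i-c_j$. The hypotheses of (1) therefore imply $(1,\alpha)$-coherence. The condition gets weaker as $\theta$ decreases, because $t^{\theta-1}$ then increases for $t\le1$. At $\theta=0$ it involves only the ratio $a_i/a_j$, so two rare labels may differ widely in reliability. Labels that never appear together are not compared.

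**Theorem 3 (Weak coherence implies transfer)** *If the supervision is $(\theta,\alpha)$-coherent, then for every LSF $h$ and every sampler $r$,*

$$\alpha\,\mathcal E^{\rm CSet}(h)\le W\,\mathcal E^{\rm Pos}(h),\tag{4}$$

$$\alpha\,\mathcal E^{\rm CSet}(h)\le\bigg(\binom k2\Lambda+6k^2\bigg)\,\mathcal E^{\rm Joint}(h,r).\tag{5}$$

*In particular, under the hypotheses of (1), we have $\alpha\,\mathcal E^{\rm CSet}(h)\le\frac{13}2k^2\,\mathcal E^{\rm Joint}(h,r)$ with $\theta=1$.*

**Proof** It suffices to argue at a fixed input. The conditional target risk has the form of Lemma 1(a), with $m_{ij}=\mathbb E[Y_iY_jZ_i(1-Z_j)\mid x]$ and $m_{ij}-m_{ji}=p_{ij}d_{ij}$. Here and below, terms with $p_{ij}=0$ are zero. Coherence applied to $(j,i)$ gives $d_{ij}\ge0$ whenever $a_i\ge a_j$. Hence $\pi^*$ is optimal for the target task, and

$$\alpha\,\mathcal E_x^{\rm CSet}(\pi)=\alpha\sum_{\rm Inv}p_{ij}d_{ij}\le T:=\sum_{\rm Inv}p_{ij}\big(f(a_i)-f(a_j)\big).\tag{6}$$

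*Proof of (4).* For $t\ge a_j>0$, we have $p_{ij}f'(t)\le a_jt^{\theta-1}\le a_j^\theta$. By (2) and Lemma 1(c) and (b),

$$T\le\int_0^1\sum_{i\in A_t}\sum_{j\in J}a_j^\theta\,dt\le\int_0^1\sum_{i\in A_t}\sum_{l=1}^N\omega_{u+l}^\theta\,dt=\Delta_\Phi .$$

Proposition 2 now gives (4).

*Proof of (5).* We split $T$ into a part paid for by the sampler and a part that depends only on the marginals $a_i$. For $p_{ij}>0$, the weighted arithmetic–geometric mean inequality gives

$$p_{ij}\le\frac1{1+\theta}\cdot\frac{p_{ij}^{1+\theta}}{(a_ia_j)^\theta}+\frac\theta{1+\theta}\,a_ia_j .$$

Multiply by $f(a_i)-f(a_j)=(a_ia_j)^\theta\int_{a_j}^{a_i}t^{-1-\theta}dt$ and sum over Inv. This yields

$$T\le\frac1{1+\theta}\sum_{\rm Inv}\int_{a_j}^{a_i}\Big(\frac{p_{ij}}t\Big)^{1+\theta}dt+\frac U{1+\theta},\qquad U=\sum_{\rm Inv}a_ia_j(a_i^\theta-a_j^\theta).$$

In view of (3), it remains to prove $U\le(1+\theta)\Delta_\Psi$. Both sides vanish at $\theta=0$, so assume $\theta>0$.

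For $0\le v\le t$, let $g(t,v)=v\big((1+\theta)t^\theta-v^\theta\big)$. Then

$$\int_{a_j}^{a_i}g(t,a_j)\,dt=a_ia_j(a_i^\theta-a_j^\theta),$$

so $U$ is given by (2). Since $\partial_vg=(1+\theta)(t^\theta-v^\theta)$, the function $g$ is concave and non-decreasing in $v$. It is also non-decreasing in $t$.

Fix $t$ and $i\in A_t$ with $N\ge1$. Let $\bar v\le t$ be the mean of $(a_j)_{j\in J}$, and set

$$\tau=\frac{2k}{k+u},\qquad w=\frac{2k}{k+u+N},\qquad\zeta=\frac w\tau\le1 .$$

As $\omega_l\le2k/(k+l)$, Lemma 1(c) gives $t\le\tau$ and $\bar v\le w$. Using Jensen's inequality, monotonicity and $Nw=2k(1-\zeta)$, we obtain

$$\sum_{j\in J}g(t,a_j)\le Ng(t,\bar v)\le Ng(\tau,w)=2k\,\tau^\theta(1-\zeta)\big(\theta+1-\zeta^\theta\big).$$

Concavity of $\zeta^\theta$ gives $\theta(1-\zeta)\le1-\zeta^\theta$. The right-hand side is therefore at most

$$4k\,\tau^\theta(1-\zeta^\theta)=4k(\tau^\theta-w^\theta)=2^\theta\big(\Psi(u+N)-\Psi(u)\big).$$

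Summing over $i$ and integrating over $t$ gives $U\le2^\theta\Delta_\Psi$. Finally, $2^\theta\le1+\theta$ on $[0,1]$. □

The theorem strengthens (1) in three steps. For the *same proxy*, (4) at $\theta=0$ gives the same constant under a weaker coherence condition and without independence. For the *same predictors*, (4) at $\theta=1$ makes the dependence on $L$ logarithmic. With a learned sampler, (5) removes that dependence for every $\theta>0$.

The Full Ranking guarantee can be kept as well. The losses $\ell^{\rm Amb}$ and $\ell^{\rm Joint}$ have a common minimizer, so the regret of their average is the average of their regrets. This single proxy satisfies both (5) and the Full Ranking version of (1), each under its own hypothesis, with constants doubled.

The gain carries over to finite samples. Let $(\hat h,\hat r)$ minimize the empirical joint risk over a finite class $\mathcal F$, given $n$ i.i.d. examples. By Hoeffding's inequality, a union bound and (5), with probability at least $1-\delta$,

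$$\mathcal E^{\rm CSet}(\hat h)\le\frac B\alpha\Bigg(\min_{\mathcal F}\mathcal E^{\rm Joint}+\sqrt{\frac{2\ln(2|\mathcal F|/\delta)}n}\Bigg).$$

The first term includes the error made in modeling $r^*$. When no good model of co-occurrence is available, (4) is the appropriate bound. We now return to our two cases.

**Weather Reports** With $k=36$ and $L=10^6$, the constant in (1) is about $3.6\times10^7$. At $\theta=1$, the constants in (4) and (5) are below $14{,}600$ and $8{,}500$. Even at $\theta=0$, the constant in (5) is below $14{,}300$. We do not test coherence on the corpus itself.

**One Target and One Distractor** Here $\mathbb P(Z_i=1\mid Y_i=Y_j=1,x)=\rho_i/(\rho_i+\rho_j)$ depends on $j$, so conditional independence fails. We have

$$d_{ij}=\frac{\rho_i-\rho_j}{\rho_i+\rho_j},\qquad a_i=\frac{(L-2)\rho_i+1}{L-1}.$$

The two rarest labels show that $(1,\alpha)$-coherence requires $\alpha\le2/L$. On the other hand, for $\rho_i>\rho_j$,

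$$\ln\frac{a_i}{a_j}\ge\frac{2(a_i-a_j)}{a_i+a_j}=\frac{2(\rho_i-\rho_j)}{\rho_i+\rho_j+2/(L-2)}\ge\frac25\,d_{ij},$$

because $2/(L-2)\le4/L\le4(\rho_i+\rho_j)$. The model is thus $(0,2/5)$-coherent for every $L$, and (5) transfers regret with a factor $O(\ln L)$.

**Related Work** Theorem 3 of Bordes et al. (2010) is the closest result, and Lemma 1(a) is their pairwise decomposition. Cour et al. (2011) bound the classification error by the ambiguous error when the unique target is always a candidate. Xie & Huang (2021) and Wang et al. (2026) obtain consistency for ranking all labels when corruption rates do not depend on the input.

Under full supervision, square-root regret bounds for ranking are given by Dembczyński et al. (2012) and Calauzènes et al. (2013), and Mao et al. (2024) give multi-label bounds free of the number of labels. Linear bounds are known for polyhedral losses (Frongillo & Waggoner, 2021) and for some smooth ones (Cao et al., 2025; Mohri & Zhong, 2026). Like ours, the loss of Cao et al. combines probability estimation with a discrete decision. These results require a target loss that can be computed from the observed label, whereas the weights $p_{ij}d_{ij}$ in (6) are not determined by the law of $(X,Y)$.

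Our proxies use known ingredients. Decreasing rank weights, including harmonic ones, come from Usunier et al. (2009) and Weston et al. (2010). Bamler & Mandt (2020) learn a negative sampler in order to reduce gradient noise. The term that fits $r_{ij}$ has the form of the density power score of Basu et al. (1998). To our knowledge, the coupling of this score to the ranking, and the resulting transfer constants, are new.

## 5. Limits of Transfer

A *proxy* now means any set of reports $\xi$, with a ranking $\pi_\xi$ for each report and a loss $\ell(\xi,y)\in[0,1]$. It may depend on $k,L,\theta,\alpha$, but not on the distribution. A randomized loss is replaced by its expectation. The *transfer constant* is the least $K$ such that $\mathcal E^{\rm CSet}\le K\mathcal E^\ell$ for all predictors and all $(\theta,\alpha)$-coherent distributions. We may assume $K<\infty$.

### 5.1. Hard Distributions

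All our examples have a single input. For a law $\mu$ of $Y$, write

$$H(\mu)=\inf_\xi\mathbb E_\mu\ell(\xi,Y),\qquad{\rm Reg}(\xi,\mu)=\mathbb E_\mu\ell(\xi,Y)-H(\mu).$$

The function $H$ is concave, with values in $[0,1]$.

Suppose that $0<a^-<a^+$ and that no marginal of $\mu$ lies strictly between these values. Let $\gamma=\min\{1,(f(a^+)-f(a^-))/\alpha\}$. Make each candidate $i$ with $a_i\ge a^+$ a target independently with probability $\gamma$, and let there be no other target. This distribution is $(\theta,\alpha)$-coherent, and the equality in (6) gives

$$K\,{\rm Reg}(\xi,\mu)\ge\gamma\sum_{\substack{a_i\ge a^+,\ a_j\le a^-\\ j\succ i\text{ in }\pi_\xi}}p_{ij}.\tag{7}$$

Conditional independence also holds. At $\theta=1$ the distribution satisfies all the hypotheses of (1), with $c_i=0$ for labels that never appear. Our lower bounds therefore apply under the original assumptions too.

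For instance, let $Y=\{1,2\}$ with probability $1-\delta$ and $Y=\{1\}$ otherwise. A ranking that starts with $2,1$ has $\mathcal E^{\rm Amb}=\delta/(k(L-1))$, while the right-hand side of (7) is asymptotic to $\delta/\alpha$ as $\delta\to0$. Together with (4), this shows that the transfer constant of $\ell^{\rm Amb}$ is exactly $k(L-1)/\alpha$, for every $\theta$.

For general proxies we use the Jensen gaps of $H$, which are the information measures of DeGroot (1962). Let $\mu_S$ be uniform on the $k$-subsets of $S\subseteq\mathcal Y$. For $|S|=m>k$ and $o$ uniform in $S$, we have $\mathbb E_o\,\mu_{S\setminus o}=\mu_S$. For $\delta\in(0,1)$, put

$$\Gamma_S=H(\mu_S)-\mathbb E_oH(\mu_{S\setminus o}),\qquad\mu_o^\delta=(1-\delta)\mu_S+\delta\mu_{S\setminus o}.$$

Linearity of the risk and concavity of $H$ give

$$\inf_\xi\mathbb E_o{\rm Reg}(\xi,\mu^\delta_o)=H(\mu_S)-\mathbb E_oH(\mu_o^\delta)\le\delta\,\Gamma_S.\tag{8}$$

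Now start from $\mathcal Y$ and delete uniformly random labels until $k$ remain. The expected gaps telescope and $H\in[0,1]$, so

$$\sum_{m=k+1}^L\ \min_{|S|=m}\Gamma_S\le1.\tag{9}$$

Under $\mu_o^\delta$, label $o$ has marginal $a^-=(1-\delta)k/m$. Every other $i\in S$ has marginal $a^+=a^-+\delta k/(m-1)$, and $p_{io}=(1-\delta)\frac{k(k-1)}{m(m-1)}$.

### 5.2. Arbitrary Proxies

**Theorem 4** *Every proxy satisfies $\alpha K\ge\binom k2\Lambda$. For Full Ranking under the coherence assumption of Bordes et al., the analogous constant satisfies $\alpha K\ge k(L-k)/2$.*

**Proof** In any fixed ranking, the average number of labels of $S$ placed below $o$ is $(m-1)/2$. For small $\delta$, (7) and (8) therefore give

$$K\delta\,\Gamma_S\ge\frac{f(a^+)-f(a^-)}\alpha\cdot\frac{1-\delta}m\binom k2 .$$

Divide by $\delta$, let $\delta\to0$, and use the concavity of $f$:

$$\alpha K\,\Gamma_S\ge\binom k2f'\Big(\frac km\Big)\Big(\frac k{m-1}-\frac km\Big)\ge\binom k2\bigg(f\Big(\frac k{m-1}\Big)-f\Big(\frac km\Big)\bigg).$$

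Summing over $m$ and using (9) yields $\alpha K\ge\binom k2(f(1)-f(k/L))=\binom k2\Lambda$.

For Full Ranking, make each label of $S\setminus o$ a target with probability $(a^+-a^-)/\alpha$, independently of $Y$, and let there be no other target. For small $\delta$ this defines a coherent distribution. By Lemma 1(a), the regret of any ranking, averaged over $o$, is at least $\frac{m-1}2\cdot\frac{a^+-a^-}\alpha=\frac{\delta k}{2\alpha}$. Thus $\alpha K\Gamma_S\ge k/2$ by (8), and (9) concludes. □

Theorems 3 and 4 prove the estimate of $K^*$ announced in the introduction. They also explain our focus on Candidate Set Ranking: when $L\gg k$, the Full Ranking constant of Bordes et al. is already within a factor of about two of the optimum.

### 5.3. Additive Proxies

Call a proxy *additive* if, on $k$-subsets, it has the form

$$\ell(\xi,y)=v_0(y)+\sum_{i\in y}v_i(\xi).$$

This covers bounded one-versus-all losses and losses averaged over the candidates. It also covers pairwise losses whose negatives are drawn independently of $y$, even from a learned or score-dependent distribution. Call a proxy *ranking-only* if its reports are the rankings themselves.

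**Theorem 5** *Every additive or ranking-only proxy satisfies*

$$\alpha K\ge\frac k2\sum_{m=k+3}^L\Big(\frac km\Big)^\theta\ge\frac{W-k(k+1)}2 .$$

*Hence $\ell^{\rm Pos}$ is optimal in both classes within a factor $2+o(1)$ as $L/k\to\infty$.*

**Proof** The second inequality holds because the terms $l=2,\dots,k+2$ contribute at most $k(k+1)$ to $W$.

For the first, consider an additive proxy and laws on $k$-subsets. The regret depends only on the vector $a$ of marginals. It equals $\langle v(\xi),a\rangle-G(a)$, where $G(a)=\inf_\xi\langle v(\xi),a\rangle$ is finite and concave. We are therefore free to choose the correlations between candidates.

Fix $S$ with $|S|=m\ge k+3$. We work in the affine space of vectors supported on $S$ with sum $k$, near its center $\bar a=(k/m)\mathbf 1_S$.

*Step 1: any pair can be maximally correlated.* Let $i,j\in S$ with $a_i\ge a_j$. Choose $Y\cap\{i,j\}$ equal to $\{i,j\}$, $\{i\}$ or $\emptyset$, with probabilities $a_j$, $a_i-a_j$ and $1-a_i$. In the first two cases, complete $Y$ uniformly from $S'=S\setminus\{i,j\}$.

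To obtain the marginals $a$, the third case requires a random $k$-subset of $S'$ with prescribed marginals. These sum to $k$, depend continuously on $a$, and all equal $k/(m-2)\in(0,1)$ at $a=\bar a$. Every vector in $[0,1]^{S'}$ with sum $k$ is a mixture of indicators of $k$-subsets. So every $a$ near $\bar a$ is realized by a law with $p_{ij}=\min(a_i,a_j)$.

*Step 2: $G$ has a kink at every tie.* Theorem 4 gives $K>0$. Fix $0<\kappa<(k/m)^\theta/(\alpha K)$. Let $\mathcal N$ be an open convex neighborhood of $\bar a$ on which Step 1 applies to all pairs and $a_l^\theta\ge\alpha K\kappa$ for all $l\in S$.

Let $a\in\mathcal N$ have exactly one tie within $S$, say $a_i=a_j=b$, and let $e$ be a direction with $e_i\ne e_j$. Every report misorders $i$ and $j$ at one of the two points $a\pm\delta e$. Apply (7) at that point, with the law from Step 1. As $\delta\to0$,

$$2G(a)-G(a+\delta e)-G(a-\delta e)=\inf_\xi\sum_\pm{\rm Reg}(\xi,a\pm\delta e)\ge(1-o(1))\frac{b^\theta\,\delta\,|e_i-e_j|}{\alpha K}.$$

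The slope of $G$ along $e$ thus drops by at least $\kappa|e_i-e_j|$ at $a$.

*Step 3: the kinks add up.* Let $V(a)=\frac\kappa2\sum_{\{i,j\}\subseteq S}|a_i-a_j|$. Take a segment in $\mathcal N$, of direction $e$, whose endpoints have no ties within $S$ and which meets ties one at a time. Between ties $V$ is affine, and at a tie its slope rises by exactly $\kappa|e_i-e_j|$. By Step 2, $G+V$ is concave on the segment.

Double ties lie in finitely many affine subspaces of codimension two, so such segments are dense. Since $G$ is continuous on $\mathcal N$, the function $G+V$ is concave on $\mathcal N$.

For small $\delta$, the marginal vectors of the laws $\mu_o^\delta$ lie in $\mathcal N$ and average to $\bar a$. At each of them $V=\kappa\delta k/2$, while $V(\bar a)=0$. The functions $G$ and $H$ have the same Jensen gaps, since they differ by the linear term $\mathbb E_\mu v_0$. Jensen's inequality and (8) give $\Gamma_S\ge\kappa k/2$. Letting $\kappa$ increase to $(k/m)^\theta/(\alpha K)$ and using (9) proves the additive case.

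*Step 4: ranking-only proxies are additive.* This step uses a standard argument from the elicitation of finite properties (Lambert & Shoham, 2009). Consider laws with full support on the $k$-subsets of $\mathcal Y$, so that all $p_{ij}>0$. If the marginals are distinct, (7) shows that every unsorted ranking has positive regret. There are finitely many reports, so the sorted ranking is optimal.

Let $\pi$ and $\pi'$ differ by exchanging adjacent labels $i$ and $j$. Let $O$ be the set of full-support laws whose marginals decrease strictly along $\pi$, except that $a_i=a_j$. The map from full-support laws to marginals is affine and open into $\{\sum_l a_l=k\}$, and its image contains the constant vector. So $O$ is a non-empty, relatively open set of laws satisfying $\mathbb E(Y_i-Y_j)=0$. Moreover, each law in $O$ is a limit both of laws strictly sorted by $\pi$ and of laws strictly sorted by $\pi'$.

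Both rankings are therefore optimal on $O$. The linear form $\mu\mapsto\sum_y\mu(y)(\ell(\pi,y)-\ell(\pi',y))$ vanishes on the span of $O$, which is the kernel of $\mu\mapsto\sum_y\mu(y)(y_i-y_j)$. Hence $\ell(\pi,y)-\ell(\pi',y)$ is a constant multiple of $y_i-y_j$. Every ranking is reached from a fixed one by adjacent exchanges, so the proxy is additive. □

## 6. Conclusion

For Candidate Set Ranking, coherence implies a linear transfer of regret without conditional independence and with a constant that does not depend on the number of labels. Rank weights alone make the dependence logarithmic, and no loss on rankings alone achieves a better order. Learning the negatives jointly with the ranking removes the dependence, and is optimal up to an additive $6k^2/\alpha$ along the whole scale of weak coherence conditions. Like the theorem they extend, these results concern ranking losses before convex relaxation. Whether efficiently trainable relaxations retain the same constants remains open.
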